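# Active Treatment Effect Estimation via Balanced Weights: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Wang, Li and Lin (2025) state a finite-sample variance bound for estimating an average treatment effect from $m'+O(d/\varepsilon)$ units, where $d$ is the number of covariates. Their argument rests on a pilot regression and on randomized spectral sparsification. We obtain their inequality, with the same sample budget, by a short self-contained proof that uses neither. Two of its error terms and its failure probability disappear. The proof changes the sampling step: the sample receives random weights that reproduce the population covariate totals exactly. Some change to the statement is unavoidable, because the inequality is false for the original estimator. We give a counterexample, and we also prove a corrected bound for that estimator.

## 1. Introduction

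An experimenter who knows the covariates of $n$ units, but can enroll only a few of them, must decide whom to enroll and whom to treat. The Gram–Schmidt walk (GSW) design of Harshaw et al. (2024) makes the second decision with a finite-sample guarantee. For the first, one wants a sampling error that depends only on the part of the treatment effect that the covariates do not explain.

Ghadiri et al. (2023) pursue this by fitting a regression on a pilot sample and using it to adjust a uniform sample of size $m'$. The `RWAS` estimator of Zhang et al. (2025) reduces the pilot to $O(d/\varepsilon)$ units. Their main result, Theorem 4.5, is recalled as inequality (2) below. Its argument passes through matrix barrier estimates, an active regression theorem, a bound for noisy individual effects, and the GSW theorem. How much of this is needed?

The regression serves only to remove the linear part of the effect from the sampling error. If the weighted sample has the same covariate totals as the population, that part cancels without being estimated. It then suffices to find such weights with small support and nearly diagonal covariance, which a simple martingale does. Our contributions are the following.

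- **The inequality at full strength (Theorem 4.5).** An unbiased estimator satisfies (2) without its first and last terms and with no failure probability. It always uses fewer than $m'+(1+1/\varepsilon)(d+1)$ units. The design keeps GSW assignment and replaces the sampling step. The only outside tool beyond basic linear algebra and probability is the separating hyperplane theorem.
- **A correction for the original estimator (Propositions 5.1 and 5.2).** Inequality (2) is false for `RWAS`, even after the misprints in that algorithm are repaired. It becomes true when its last term is changed.

Section 2 reviews earlier work, Section 3 fixes notation, and Section 4 presents the design and the theorem. Section 5 treats `RWAS`, and Section 6 concludes. Appendices A–D contain the whole proof of the theorem. Appendices E and F serve only Section 5.

## 2. Literature review

**Finite-sample guarantees in experimental design.** The Gram–Schmidt walk is due to Bansal et al. (2019), and its sharp covariance bound, our Lemma 4.4, to Harshaw et al. (2024). We include a proof, which follows their idea of accounting for one pivot at a time; see also Bansal and Nikolov (2026, Chapter 9). Addanki et al. (2022) apply the walk recursively to select a sample, which balances the covariates approximately.

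**Active regression.** The pilot sampler of Zhang et al. (2025) comes from Chen and Price (2019), who use Lee and Sun's (2018) randomized form of the barrier method of Batson et al. (2012). Chkifa and Dolbeault (2024) analyze least squares with a lower barrier alone. Our main proof uses no such result. Appendix E adapts these arguments to `RWAS`.

**Balanced sampling.** A martingale that preserves covariate totals is the flight phase of the cube method (Deville and Tillé, 2004). Davezies et al. (2024) apply that method to treatment assignment. In an imputation problem, Chauvet and Do Paco (2018) keep the fractional output of the flight phase so that balance stays exact, as we do.

**Sub-isotropic rounding.** Our choice of directions comes from discrepancy theory. Lemma 4.2 is a form of Theorem 6 of Bansal and Garg (2017) without its trace condition, and its proof shortens their duality argument. Lemma 4.3 is a second-moment version of the rounding of Bansal (2019), stopped early. What we add is the observation that stopping at $O(d/\varepsilon)$ fractional units can replace the entire pilot regression.

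## 3. Framework and notation

Unit $i\in[n]$ has $d$ known covariates and fixed potential outcomes $Y_i(1),Y_i(0)$. All randomness comes from the design. Let $\tilde X=[\mathbf 1,\ X-\bar X]$ be the centered covariate matrix with an intercept. It has $p=d+1$ columns, and its rows are $x_i^\top$. Unmarked norms are Euclidean.

**Assumption 3.1 (SUTVA).** An enrolled unit reveals $Y_i=Y_i(1)$ if its assignment is $z_i=+1$, and $Y_i=Y_i(0)$ if $z_i=-1$.

**Definition 3.2 (Treatment effects).** Put $t_i=Y_i(1)-Y_i(0)$ and $\mu_i=Y_i(1)+Y_i(0)$. The average treatment effect (ATE) is $\tau=\frac1n\sum_i t_i$.

For each enrolled unit we can therefore compute
$$y_i:=2z_iY_i=t_i+z_i\mu_i. \tag{1}$$

Fix $m'\in[n]$, $\varepsilon>0$ and $\phi\in(0,1)$. Let $L=n/m'$, and let $\zeta=\max_i\|x_i\|$ be the largest row norm of the matrix given to GSW. Define
$$R(f)=\min_\beta\|\tilde X\beta-f\|^2,\qquad 
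\mathrm{error}_{\mathrm{GSW}}=\min_\beta\left[\frac{\|\tilde X\beta-\mu\|^2}{m'n\phi}+\frac{\zeta^2\|\beta\|^2}{(m')^2(1-\phi)}\right].$$
Because of the intercept, $R(t)=R(t-\bar t)$. Theorem 4.5 of Zhang et al. (2025) asserts that, with $m'+O(d/\varepsilon)$ units and with probability $1-\delta$,
$$\mathbb E(\hat\tau-\tau)^2\le \frac{Cd\|\mu\|_\infty^2}{\varepsilon n^2}+\mathrm{error}_{\mathrm{GSW}}+\frac{1+\eta}{m'n}R(t)+\frac{d\|\mu\|_\infty^2}{m'n\,\underline w}. \tag{2}$$
Here $C$ is a constant and $\underline w>0$ is a lower bound on the pilot weights. The number $\eta$ is the relative error of the pilot regression; their proof ends with $\eta=\varepsilon$. Our goal is an unbiased estimator that satisfies (2) within this budget.

## 4. Method

The design runs two walks. The first turns the weight vector $\mathbf 1$ into a sparse vector $a$, whose support is the sample. The second is GSW, which assigns treatment.

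> **Algorithm 1: Balanced-weight estimator**
>
> 1. Draw $a\in[0,L]^n$ by Algorithm 2, and enroll the units with $a_i>0$.
> 2. Assign them signs $z_i$ by Algorithm 3, applied to the vectors
> $$b_i=\Big(\sqrt\phi\,e_i,\ \sqrt{1-\phi}\,\frac{a_ix_i}{L\zeta}\Big)\in\mathbb R^{n+p}.$$
> 3. Return $\hat\tau=\frac1n\sum_{i:a_i>0}a_iy_i$.

### 4.1. Theoretical results on the two walks

Both walks are built from the same move.

**Definition 4.1 (Fair step).** A coordinate of a point $c$ in a box is *free* if it lies strictly inside its interval. Let $u\ne0$ be supported on the free coordinates. Let $\theta_+,\theta_->0$ be the largest numbers for which $c+\theta_+u$ and $c-\theta_-u$ lie in the box. A *fair step along $u$* moves to $c+\theta u$, where $\theta=\theta_+$ with probability $\theta_-/(\theta_++\theta_-)$, and $\theta=-\theta_-$ otherwise.

A fair step satisfies $\mathbb E\theta=0$ and $\mathbb E\theta^2=\theta_+\theta_-$, and it reduces the number of free coordinates. A sequence of fair steps is thus a martingale with at most $n$ increments.

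The first lemma says that a subspace of nearly full dimension contains a random direction whose second-moment matrix is almost dominated by its diagonal.

**Lemma 4.2 (Directions).** *Let $K\subseteq\mathbb R^k$ be a subspace of dimension $q\ge1$, with $k\le(1+\varepsilon)q$. There is a finitely supported distribution $\pi$ on the unit vectors of $K$ such that*
$$\mathbb E_\pi\langle f,u\rangle^2\le(1+\varepsilon)\sum_i f_i^2\,\mathbb E_\pi u_i^2\qquad\text{for all }f\in\mathbb R^k. \tag{3}$$

The proof is in Appendix A.

> **Algorithm 2: Balanced weights**
>
> Start at $a=\mathbf 1$ in the box $[0,L]^n$. While the set $A$ of free coordinates has $|A|\ge(1+1/\varepsilon)p$:
>
> 1. Take $\pi$ from Lemma 4.2 for $K=\{u\in\mathbb R^A:\sum_{i\in A}u_ix_i=0\}$.
> 2. Draw $u$ with probability proportional to $\pi(u)/\big(\theta_+(u)\theta_-(u)\big)$.
> 3. Take a fair step along $u$.

Lemma 4.2 applies because $\dim K\ge|A|-p\ge|A|/(1+\varepsilon)$. This dimension count is the only source of the term $d/\varepsilon$ in the sample size.

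**Lemma 4.3 (Sampling).** *The output of Algorithm 2 has fewer than $m'+(1+1/\varepsilon)p$ nonzero entries. It satisfies $\mathbb Ea_i=1$, $\mathbb Ea_i^2\le L$, and*
$$\mathbb E\langle a-\mathbf 1,f\rangle^2\le(1+\varepsilon)(L-1)R(f)\qquad\text{for all }f\in\mathbb R^n.$$

The proof is in Appendix B.

> **Algorithm 3: GSW (Bansal et al., 2019; Harshaw et al., 2024)**
>
> Given vectors $(b_i)_{i\in I}$, start at $z=0$ in $[-1,1]^I$. While the set $A$ of free coordinates is nonempty:
>
> 1. Keep the current pivot $k$ if it is free. Otherwise choose a pivot $k\in A$.
> 2. Among vectors $u$ supported on $A$ with $u_k=1$, take one minimizing $\|\sum_iu_ib_i\|$.
> 3. Take a fair step along $u$.

**Lemma 4.4 (Assignment; Harshaw et al., 2024).** *If all $\|b_i\|\le1$, then $\mathbb Ez=0$ and $\mathbb E\langle v,\sum_iz_ib_i\rangle^2\le\|v\|^2$ for every vector $v$.*

The proof is in Appendix C.

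### 4.2. Finite-sample bound of ATE estimation

**Theorem 4.5 (ATE estimation upper bound).** *For every population and all $m'\in[n]$, $\varepsilon>0$ and $\phi\in(0,1)$, Algorithm 1 enrolls fewer than $m'+(1+1/\varepsilon)(d+1)$ units. Its output is unbiased, and*
$$\mathbb E(\hat\tau-\tau)^2\le\mathrm{error}_{\mathrm{GSW}}+\Big(1-\frac{m'}n\Big)\frac{1+\varepsilon}{m'n}R(t).$$
*In particular, (2) holds with $\eta=\varepsilon$ and $\delta=0$, for all $C\ge0$ and $\underline w>0$.*

The proof is in Appendix D. The error splits into two uncorrelated parts, which Lemmas 4.3 and 4.4 bound. Making $\eta$ a smaller fixed multiple of $\varepsilon$ changes only the constant in $O(d/\varepsilon)$.

| | Zhang et al. (2025), as stated | Theorem 4.5 |
|---|---|---|
| Sample size | $m'+O(d/\varepsilon)$ with probability $1-\delta$ | below $m'+(1+1/\varepsilon)(d+1)$ always |
| Error bound | four terms, with probability $1-\delta$ | two of those terms, unconditionally |
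| Results imported | barrier method, active regression, GSW bound | hyperplane separation |

*Table 1. The two statements and what their arguments rely on.*

## 5. Additional discussion: the `RWAS` estimator

In the printed algorithm of Zhang et al. (2025), line 7 centers the subsample at its own mean, so the regression adjustment is identically zero. We use the centering that appears in their display (33), and the response (1) that appears in their display (24). The estimator is then as follows.

1. Their sampler IRD, recalled in Appendix E, selects a weighted pilot $S$. Its parameter $\gamma\in(0,1/2)$ has $\gamma^2$ of order $\varepsilon$.
2. Pilot units receive independent fair signs, and $\hat\beta$ is the weighted least squares fit of $y_i$ on $x_i$.
3. A uniform subset $T$ of $\bar S=[n]\setminus S$, of size $\min(m',|\bar S|)$, is assigned by GSW.

With $a_i=|\bar S|/|T|$ on $T$ and $a_i=0$ elsewhere, the output is
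$$\hat\tau_{\mathrm{RWAS}}=\frac1n\Big[\sum_{i\in S}y_i+\sum_{i\in T}a_i(y_i-x_i^\top\hat\beta)+\sum_{i\in\bar S}x_i^\top\hat\beta\Big].$$

**Proposition 5.1 (Corrected bound).** *Let $\eta=\gamma^2/(1-2\gamma)^2$. Then $\mathbb E|S|\le2p/\gamma^2$, the estimator is unbiased, and*
$$\mathbb E(\hat\tau_{\mathrm{RWAS}}-\tau)^2\le\frac{2p\|\mu\|_\infty^2}{\gamma^2n^2}+\mathrm{error}_{\mathrm{GSW}}+\frac{1+\eta}{m'n}R(t)+\frac{2p\|\mu\|_\infty^2+2\eta\|\mu\|^2}{m'n}.$$

The essential difference from (2) is the term $\eta\|\mu\|^2/(m'n)$. It reflects the noise $z_i\mu_i$ in the pilot responses, whose effect on the fitted values does not shrink as $n$ grows. Display (25) of Zhang et al. (2025) underestimates this noise.

**Proposition 5.2 (Counterexample).** *Fix $\gamma\in(0,1/2)$, $\phi\in(0,1)$ and any positive $\varepsilon,C,\eta,\underline w$. There are an $m'$ and populations with $d=1$ and $n\to\infty$ such that:*

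1. *all pilot weights exceed $\underline w$ with probability tending to one;*
2. *for large $n$, `RWAS` violates (2), both unconditionally and conditionally on any event of probability at least $0.9$ determined by the pilot and its signs.*

The proofs are in Appendices E and F.

## 6. Conclusion and Discussion

Exact covariate balance gives the bound stated by Zhang et al. (2025) without a pilot regression, and it avoids the noise that makes the bound fail for `RWAS`. The design can also be drawn before any outcome is observed. Its cost is computational, since finding $\pi$ is a semidefinite feasibility problem at each step of Algorithm 2. A cheaper choice of directions with the same guarantee would be useful.

# Supplementary Material

## A. The proof of Lemma 4.2

Put $N(u)=(1+\varepsilon)\operatorname{diag}(u_1^2,\dots,u_k^2)-uu^\top$. We need a positive semidefinite matrix in the compact convex hull of $\{N(u):u\in K,\ \|u\|=1\}$.

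Suppose there is none. Separating this hull from the positive semidefinite cone gives $G\succeq0$ with $\operatorname{tr}(GN(u))<0$ for every unit $u\in K$. By compactness we may add a small multiple of $I$ and assume $G\succ0$. If $D$ is the diagonal part of $G$, the inequality says
$$u^\top Gu>(1+\varepsilon)\,u^\top Du\qquad\text{for all }u\in K\setminus\{0\}.$$
Choose a basis $u^{(1)},\dots,u^{(k)}$ of $\mathbb R^k$, orthonormal for the inner product defined by $D$, whose first $q$ vectors lie in $K$. Then $\sum_ju^{(j)}u^{(j)\top}=D^{-1}$, so
$$(1+\varepsilon)q<\sum_{j\le q}u^{(j)\top}Gu^{(j)}\le\sum_{j\le k}u^{(j)\top}Gu^{(j)}=\operatorname{tr}(GD^{-1})=k.$$
This contradicts the hypothesis. ∎

## B. The proof of Lemma 4.3

Every step preserves $\tilde X^\top a=\tilde X^\top\mathbf 1$. In particular $\sum_ia_i=n$, so at most $n/L=m'$ weights equal $L$. Fewer than $(1+1/\varepsilon)p$ weights are free at the end, and all others are zero. The walk is a martingale in $[0,L]^n$, so $\mathbb Ea_i=1$ and $\mathbb Ea_i^2\le L\,\mathbb Ea_i=L$.

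Let $\Delta=\theta u$ be an increment. In its conditional second moment, the factor $\mathbb E[\theta^2\mid u]=\theta_+\theta_-$ cancels the denominator in step 2. Hence $\mathbb E[\Delta\Delta^\top\mid\text{past}]$ is a positive multiple of $\mathbb E_\pi uu^\top$. By (3), every fixed $r\in\mathbb R^n$ satisfies
$$\mathbb E\langle\Delta,r\rangle^2\le(1+\varepsilon)\sum_ir_i^2\,\mathbb E\Delta_i^2 .$$
Martingale increments are orthogonal, so summing over the steps gives
$$\mathbb E\langle a-\mathbf 1,r\rangle^2\le(1+\varepsilon)\sum_ir_i^2\operatorname{Var}(a_i)\le(1+\varepsilon)(L-1)\|r\|^2 .$$
Take $r=f-\tilde X\beta$ with $\|r\|^2=R(f)$. Exact balance gives $\langle a-\mathbf 1,f\rangle=\langle a-\mathbf 1,r\rangle$, and the lemma follows. ∎

## C. The proof of Lemma 4.4

The walk is a martingale, so $\mathbb Ez=0$. For $A\subseteq I$, let $Q(A)$ be the squared length of the projection of $v$ onto $W_A=\operatorname{span}\{b_i:i\in A\}$.

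Call the steps that share a pivot $k$ a *phase*. Let $A_0$ and $A_1$ be the free sets at the start and end of a phase. When the current free set is $A$, put
$$g=Q(A_0)-Q(A\setminus\{k\}).$$
This is nonnegative and nondecreasing during the phase.

A step changes $z_k$ by $\theta$, and it changes $\sum_iz_ib_i$ by $\theta b$, where $b$ is the component of $b_k$ orthogonal to $W_{A\setminus\{k\}}$. Since $b\in W_{A_0}$, $b\perp W_{A\setminus\{k\}}$ and $\|b\|\le1$, we have $\langle v,b\rangle^2\le g$. Writing $g'$ for the next value of $g$, and conditioning on the past,
$$\mathbb E\langle v,\theta b\rangle^2\le g\,\mathbb E\theta^2=\mathbb E\big[(z_k+\theta)^2g\big]-z_k^2g\le\mathbb E\big[(z_k+\theta)^2g'\big]-z_k^2g .$$
The quantity $z_k^2g$ is nonnegative at the start of the phase and equals $Q(A_0)-Q(A_1)$ at its end. Sum over the steps of each phase, and then over the phases. The right side telescopes to at most $Q(I)\le\|v\|^2$. By orthogonality of increments, the left side sums to $\mathbb E\langle v,\sum_iz_ib_i\rangle^2$. ∎

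## D. The proof of Theorem 4.5

Lemma 4.3 gives the sample size. By (1),
$$n(\hat\tau-\tau)=\langle a-\mathbf 1,t\rangle+\sum_{i:a_i>0}a_iz_i\mu_i .$$

**The unbiasedness.** The first term has mean zero, and the second has mean zero given $a$. So $\hat\tau$ is unbiased and the two terms are uncorrelated.

**The variance.** By Lemma 4.3, the first term has second moment at most $(1+\varepsilon)(L-1)R(t)$. For the second term, let $\beta$ attain the minimum in $\mathrm{error}_{\mathrm{GSW}}$, and put
$$v=\Big(\frac{\big(a_i(\mu_i-x_i^\top\beta)\big)_{i\in[n]}}{\sqrt\phi},\ \frac{L\zeta\,\beta}{\sqrt{1-\phi}}\Big).$$
Then $\langle v,b_i\rangle=a_i\mu_i$, and $\|b_i\|\le1$ because $a_i\le L$. Apply Lemma 4.4 given $a$, and then use $\mathbb Ea_i^2\le L$:
$$\mathbb E\Big(\sum_{i:a_i>0}a_iz_i\mu_i\Big)^2\le\mathbb E\|v\|^2\le\frac{L\|\tilde X\beta-\mu\|^2}{\phi}+\frac{L^2\zeta^2\|\beta\|^2}{1-\phi}=n^2\,\mathrm{error}_{\mathrm{GSW}}. \tag{4}$$
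Add the two bounds and divide by $n^2$. ∎

## E. The proof of Proposition 5.1

**The sampler.** Let $V$ have orthonormal columns spanning the column space of $\tilde X$. Write $v_j^\top$ for its rows, which are nonzero because of the intercept, and put $H=VV^\top$. We assume that $\tilde X$ has rank $p$; otherwise replace $p$ by the rank.

IRD starts from $B=0$ and $\Lambda=0$, and uses
$$C_+=\Big(\frac{\Lambda}{1-\gamma}+\frac{2p}\gamma\Big)I-B,\qquad C_-=B-\Big(\frac{\Lambda}{1+\gamma}-\frac{2p}\gamma\Big)I,$$
$$M=C_+^{-1}+C_-^{-1},\qquad\Phi=\operatorname{tr}M,\qquad s=\gamma/\Phi .$$
It runs while $C_++C_-\prec(8p/\gamma)I$, that is, while $\Lambda<\Lambda_0:=2p(1-\gamma^2)/\gamma^2$. Each round draws $j$ with probability $P_j=v_j^\top Mv_j/\Phi$. With $c_j=s/P_j$, it adds $c_jv_jv_j^\top$ to $B$, adds $s$ to $\Lambda$, and gives the draw the weight $c_j/\Lambda_0$.

Both $C_\pm$ stay positive definite, because $c_jv_j^\top C_\pm^{-1}v_j\le\gamma$ and $s\le\gamma\lambda_{\min}(C_-)$. During the loop, the inequality $1/x+1/y\ge4/(x+y)$ gives $M\succeq\frac{\gamma}{2p}I$. Hence $s\le2$, and $\Lambda$ never exceeds $\Lambda_1:=2p/\gamma^2$.

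**The pilot size.** We show that $\Phi$ is a supermartingale. Let $(c,v)$ be the drawn pair, so that $\mathbb E[cvv^\top]=sI$ given the past.

For $C=C_+$, put $\sigma=s/(1-\gamma)$ and $\hat C=C+\sigma I$. The Sherman–Morrison formula gives
$$\mathbb E\operatorname{tr}(\hat C-cvv^\top)^{-1}\le\operatorname{tr}\hat C^{-1}+\sigma\operatorname{tr}\hat C^{-2}\le\operatorname{tr}C^{-1}.$$

For $C=C_-$, put $\sigma=s/(1+\gamma)$, $\hat C=C-\sigma I$ and $\rho=v^\top\hat C^{-1}v/v^\top C^{-1}v\ge1$. Then
$$1+cv^\top\hat C^{-1}v\le(1+\gamma)\rho,\qquad v^\top\hat C^{-2}v\ge\rho\,v^\top(C\hat C)^{-1}v .$$
The second inequality is Chebyshev's sum inequality for the decreasing functions $\lambda/(\lambda-\sigma)$ and $1/(\lambda-\sigma)$, where an eigenpair $(\lambda,e)$ of $C$ has weight $\langle v,e\rangle^2/\lambda$. Sherman–Morrison now gives
$$\mathbb E\operatorname{tr}(\hat C+cvv^\top)^{-1}\le\operatorname{tr}\hat C^{-1}-\sigma\operatorname{tr}(C\hat C)^{-1}=\operatorname{tr}C^{-1}.$$

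So the nonnegative quantity $(\Lambda_1-\Lambda)\Phi$ falls in conditional mean by at least $s\Phi=\gamma$ per round. It starts at $\Lambda_1\gamma$. The expected number of rounds, and hence $\mathbb E|S|$, is therefore at most $\Lambda_1$.

**The pilot regression.** Let $F$ be the random linear map sending a response $f\in\mathbb R^n$ to its $n$ fitted values under weighted least squares on the pilot. Fix $f$ and put $r=f-Hf$. Then $Ff-Hf=VB^{-1}h$, where $B$ is the final matrix and $h$ is the sum of $c_jv_jr_j$ over the draws.

Each summand has conditional mean $sV^\top r=0$. Its conditional second moment is
$$s\gamma\sum_j\frac{\|v_j\|^2r_j^2}{v_j^\top Mv_j}\le2ps\|r\|^2 .$$
Thus $\mathbb E\|h\|^2\le2p\Lambda_1\|r\|^2$. At termination, $C_-\succ0$ and $\Lambda\ge\Lambda_0$ give $B\succeq2p(1-2\gamma)\gamma^{-2}I$. Together these yield
$$\mathbb E\|Ff-Hf\|^2\le\eta R(f). \tag{5}$$

Extend the pilot signs to independent fair signs $\xi$ on all units, independent of IRD. Then $\tilde X\hat\beta=F(t+\xi\odot\mu)$, and $\mathbb E\|H(\xi\odot\mu)\|^2=\sum_iH_{ii}\mu_i^2\le p\|\mu\|_\infty^2$. Applying (5) to $t$, and to $\xi\odot\mu$ given $\xi$, we obtain
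$$\mathbb E\|\tilde X\hat\beta-t\|^2=\mathbb E\|Ft-t\|^2+\mathbb E\|F(\xi\odot\mu)\|^2\le(1+\eta)R(t)+2p\|\mu\|_\infty^2+2\eta\|\mu\|^2. \tag{6}$$

**The variance.** By (1),
$$n(\hat\tau_{\mathrm{RWAS}}-\tau)=\sum_{i\in S}z_i\mu_i+\sum_{i\in\bar S}(a_i-1)(t_i-x_i^\top\hat\beta)+\sum_{i\in T}a_iz_i\mu_i. \tag{7}$$
Each term has mean zero given the earlier stages. So the estimator is unbiased and the second moments add.

The first term contributes at most $\mathbb E|S|\,\|\mu\|_\infty^2$. The second contributes at most $L$ times (6), by the variance formula for sampling without replacement. The third contributes at most $n^2\,\mathrm{error}_{\mathrm{GSW}}$ by the calculation in (4). Indeed, $\mathbb Ea_i^2\le L$ still holds, and GSW on $T$ uses the vectors $b_i$ with $L\zeta$ replaced by $\max_{i\in T}a_i\|x_i\|\le L\zeta$. Dividing by $n^2$ completes the proof. ∎

## F. The proof of Proposition 5.2

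Let $n$ be even, with $X_i=1$ on half of the units and $X_i=-1$ on the rest. (Scaling this column to unit length does not affect the argument.) Set $Y_i(1)=Y_i(0)=1/2$, so that $t=0$ and $\mu=\mathbf 1$. Taking $\beta=(1,0)$ and using $\zeta^2\le2$, the right side of (2) is at most
$$\frac{2}{(1-\phi)(m')^2}+O(1/n). \tag{8}$$

**The weights.** We may take $v_j=\sqrt{2/n}\,e_1$ on one half and $v_j=\sqrt{2/n}\,e_2$ on the other. The sequence of halves drawn by IRD and the step sizes $s$ then have a law that does not depend on $n$. Since $P_j\le2/n$, the smallest weight tends to infinity in probability. This proves the first claim.

**The fitted slope.** The pilot meets both halves, because the final $B$ is positive definite. On each half, the fitted value is a weighted average of the pilot signs. The fitted slope is therefore $\kappa=\sum_{i\in S}\omega_iz_i$, where the $\omega_i$ depend only on IRD and $\sum_i|\omega_i|=1$.

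Given IRD, we have $\mathbb E\kappa^2\ge1/|S|$ and $\mathbb E\kappa^4\le3(\mathbb E\kappa^2)^2$. By the Paley–Zygmund inequality, $\kappa^2\ge1/(4|S|)$ with conditional probability at least $3/16$. Put $J=20/\gamma^2$. Proposition 5.1 and Markov's inequality give $\Pr(|S|\le J)\ge0.8$. Hence the event
$$\mathcal B=\{|S|\le J,\ \kappa^2\ge1/(4J)\}$$
has probability at least $0.15$.

**The error.** The middle term of (7) equals $-\kappa|\bar S|(\bar X_T-\bar X_{\bar S})$. Fix $m'$ and let $n\to\infty$. Uniformly over pilots in $\mathcal B$, the conditional variance of $\bar X_T$ tends to $1/m'$. On $\mathcal B$, the conditional mean squared error is thus at least $(1-o(1))/(4Jm')$.

Any pilot event $\mathcal E$ of probability at least $0.9$, including the sure event, meets $\mathcal B$ in probability at least $0.05$. Therefore
$$\mathbb E\big[(\hat\tau_{\mathrm{RWAS}}-\tau)^2\mid\mathcal E\big]\ge\frac{1-o(1)}{80Jm'} .$$
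This exceeds (8) once $m'>160J/(1-\phi)$ and $n$ is large. ∎
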